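# A Two-Thirds Law for Large-Scale LASSO Solutions at the Interpolation Limit

Claude

*Autonomous unpublished manuscript*

## 1 Main Results in Detail

This paper determines how far an $\ell_1$-regularized least squares solution moves under a small perturbation when its support is about as large as it can be.

The question comes from two steps in the analysis of Panahi and Hassibi [1]. They compute the effect of one extra measurement by a Newton step [1, eq. (50)], which uses strong convexity. They also show that a small ridge term hardly moves the LASSO solution [1, eq. (214)], provided that its *effective sparsity* is below the *admissible sparsity* of the matrix. For an $m\times n$ matrix with $m<n$, the admissible sparsity never exceeds $m/2n$, while the effective sparsity approaches $m/n$ as the regularization vanishes. What replaces the two steps in that limit?

The response stops being linear. A perturbation of size $t$ moves the solution by an explicit multiple of $t^{2/3}$. One measurement changes order $n^{2/3}$ elements of the support, and the end of the LASSO path looks like a fractional Brownian motion.

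**Definition 1.** *Let $y=Ax_0+\nu$, with $A,x_0,\nu$ independent. The $m\times n$ matrix $A$ has i.i.d. $\mathcal N(0,1/m)$ entries, and $m/n\to\gamma\in(0,1)$. The entries of $x_0$ are i.i.d. with a law $\xi$ of finite second moment, and $\nu\sim\mathcal N(0,\sigma^2I)$ with $\sigma>0$. For $\lambda\ge0$, let $\hat x^\lambda$ minimize*
$$L_\lambda(x)=Q_\lambda(y-Ax)+\|x\|_1,\qquad Q_\lambda(r)=\sup_\zeta\Big\{\langle\zeta,r\rangle-\frac\lambda2\|\zeta\|^2\Big\}.\tag{1}$$

For $\lambda>0$ this is the LASSO, since $Q_\lambda(r)=\|r\|^2/2\lambda$. For $\lambda=0$ it is basis pursuit. Throughout, $\lambda=\lambda_n\ge0$ is deterministic and tends to zero, and $\lambda\equiv0$ is allowed. We put $\operatorname{dist}(x,x')=\|x-x'\|/\sqrt m$ and write $a\simeq b$ if $a/b\to1$ in probability.

### 1.1 Essential Optimization

Let $X\sim\xi$ and $\Gamma\sim\mathcal N(0,1)$ be independent, and let $\eta(v;\tau)=\operatorname{sign}(v)(|v|-\tau)_+$. After rescaling, the essential optimization of [1] at $\lambda=0$ is
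$$\max_{b>0}\min_{p>0}\Big\{\frac{\gamma b}2\Big(p+\frac{\sigma^2}p\Big)+\mathbb E\min_w\Big[\frac b{2p}w^2-b\Gamma w+|X+w|\Big]\Big\}.\tag{2}$$
With $\tau=p/b$, its stationarity equations are
$$p^2=\sigma^2+\gamma^{-1}\mathbb E\big(\eta(X+p\Gamma;\tau)-X\big)^2,\qquad \Pr(|X+p\Gamma|>\tau)=\gamma.\tag{3}$$
Li and Wei [2] showed that these equations give the risk of basis pursuit. They have a unique solution (see Lemma 2), denoted by $(\hat p,\tau)$ from now on. Let $V=X+\hat p\Gamma$, and let $\varphi$ be the density of $|V|$ at $\tau$. All our results are expressed through
$$F_\lambda(\delta)=\frac\lambda\tau\,\delta^2+\kappa\,\delta^3,\qquad \kappa=\sqrt{\frac2\pi}\,\frac{\varphi}{3\gamma}.\tag{4}$$
The quadratic term accounts for motion with a fixed support. The cubic term accounts for the coordinates that enter or leave it.

### 1.2 One More Measurement

Append an independent measurement $y_{m+1}=\langle a,x_0\rangle+\nu_{m+1}$, distributed like the others. Let $\hat x^+$ be the new solution, with the same $\lambda$. The prediction error $r=y_{m+1}-\langle a,\hat x^\lambda\rangle$ converges in law to $\mathcal N(0,\hat p^2)$.

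**Theorem 1.** *Let $\Delta=\|\hat x^+-\hat x^\lambda\|$.*

1. *We have*
$$\frac\lambda\tau\,\Delta^2+\frac\kappa{\sqrt m}\,\Delta^3\simeq r^2.$$
2. *If $\lambda=O(n^{-1/3})$, the numbers of indices that enter and that leave the support are both $\simeq\frac32\kappa\sqrt m\,\Delta$.*

*In particular, for basis pursuit and for every $\lambda=o(n^{-1/3})$,*
$$\Delta\simeq m^{1/6}(r^2/\kappa)^{1/3},\qquad |\operatorname{supp}\hat x^+\,\triangle\,\operatorname{supp}\hat x^\lambda|\simeq3(\kappa m|r|)^{2/3}.$$

Thus $\Delta$ is asymptotically proportional to $|r|$, as it is for a Newton step, exactly when $\lambda\gg n^{-1/3}$. For $\lambda=O(n^{-1/3})$, a pivoting method such as the sequential solver of [3] needs at least order $n^{2/3}$ pivots to absorb one measurement. The closest earlier result that I know is due to Auddy, Zou, Rahnama Rad and Maleki [4]. They give a sublinear upper bound on the support change when a fixed ridge term is present.

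### 1.3 The LASSO Path and the Elastic Net

Put $\hat X=\eta(V;\tau)$, $W=\hat X-X$ and $U=\operatorname{sign}V$. Let $\mathbb E_S$ be expectation conditioned on $|V|>\tau$, and define
$$[Y,Y']=\mathbb E_SYY'+\frac{\mathbb E_S(YW)\,\mathbb E_S(Y'W)}{\hat p^2-\mathbb E_SW^2},$$
$$K_1=\frac{(\hat p/\tau)^4}{[U,U]},\qquad K_2=\tau^2\Big([\hat X,\hat X]-\frac{[\hat X,U]^2}{[U,U]}\Big).$$
Both constants are positive, because $[\cdot,\cdot]$ is an inner product in which $\hat X$ and $U$ are not proportional.

**Theorem 2.** *Let $0<t=t_n\to0$.*

1. *Suppose that $\lambda+t^{2/3}\gg n^{-1/2}\log n$, and let $\tilde x$ minimize $L_\lambda(x)+\frac t2\|x\|^2$. Then*
$$F_\lambda\big(\operatorname{dist}(\hat x^{\lambda+t},\hat x^\lambda)\big)\simeq K_1t^2,\qquad F_\lambda\big(\operatorname{dist}(\tilde x,\hat x^\lambda)\big)\simeq K_2t^2.$$
2. *Suppose that $t^{2/3}\gg n^{-1/2}\log n$, and define*
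$$Y_j(s)=\Big(\frac\kappa{K_1t^2}\Big)^{1/3}\big(\hat x_j^{st}-\hat x_j^0\big).$$
*Fix $0<s_1<\dots<s_q$. The empirical law of $(Y_j(s_1),\dots,Y_j(s_q))$ over $j\in\operatorname{supp}\hat x^0$ converges in probability, in the Wasserstein metric $W_2$, to $\mathcal N(0,M)$, where*
$$M_{il}=\tfrac12\big(s_i^{4/3}+s_l^{4/3}-|s_i-s_l|^{4/3}\big).$$

By part 1, the LASSO and the elastic net interpolator both approach basis pursuit at the exact rate $t^{2/3}$. By part 2, the piecewise linear path of a typical active coordinate converges, in finite-dimensional distributions, to **fractional Brownian motion with Hurst index $2/3$**. Limiting overlaps of estimators fitted to macroscopically different samples were computed in [5]. The distances in Theorem 2 vanish on that scale.

### 1.4 Near-Optimal Solutions

For fixed $\lambda>0$, the analyses in [6, 7] rest on restricted strong convexity around the solution, which is lost at $\lambda=0$ [2]. The next theorem gives its replacement.

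**Theorem 3.** *Let $0<\delta=\delta_n\to0$ and $\lambda+\delta\gg n^{-1/2}\log n$. Then*
$$\frac18-o_p(1)\le\frac{\tau}{mF_\lambda(\delta)}\min_{\operatorname{dist}(x,\hat x^\lambda)\ge\delta}\big\{L_\lambda(x)-L_\lambda(\hat x^\lambda)\big\}\le\frac12+o_p(1).$$

So the basis pursuit objective grows cubically away from its minimizer. Aldous and Percus [8] predicted the same exponent, in a different metric, for random matchings and tours.

Unlike the results of [1], these theorems are proved only for Gaussian matrices. The threshold $n^{-1/2}\log n$ comes from the method and is not claimed to be optimal.

## 2 Definitions

A vector $\hat x$ minimizes (1) if and only if there is a $z\in\mathbb R^m$ with
$$A\hat x+\lambda z=y,\qquad u:=A^Tz\in\partial\|\hat x\|_1.\tag{5}$$
Almost surely, any $m$ columns of $A$ are independent and no $z$ has $|(A^Tz)_j|=1$ for $m+1$ indices. Also, $y$ has a density given $A$. Hence, almost surely, $(\hat x,z)$ is unique, $z\neq0$, and $|u_j|<1$ off the support of $\hat x$. The support has at most $m$ elements, and exactly $m$ if $\lambda=0$.

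**Definition 2.** (state) *The state is $(x_0,\hat x,u,z)$. It determines*
$$S=\operatorname{supp}\hat x,\quad k=|S|,\quad w=\hat x-x_0,\quad p^2=\sigma^2+\frac{\|w\|^2}m,\quad b^2=\frac{\|z\|^2}m,$$
$$d=\frac u{\|z\|},\quad v=\hat x+\tau u,\quad \mu_j=\big||v_j|-\tau\big|,\quad \Sigma=I-\frac{ww^T}{mp^2}.$$
*For vectors we write $\|h\|_\Sigma^2=h^T\Sigma h$ and $[h,h']=h_S^T(\Sigma_{SS})^{-1}h'_S$.*

A restriction such as $h_S$ is padded with zeros when needed.

**Definition 3.** (typical states) *A deterministic sequence of states is typical if the following hold for some constant $C$ and some $\varepsilon_n\to0$.*

- **(T1)** *We have $p\to\hat p$ and $b\to\hat p/\tau$. The empirical law of $(x_{0j},v_j)$ tends to the law of $(X,V)$ in $W_2$.*
- **(T2)** $|m-k-m\lambda/\tau|\le\varepsilon_nm\lambda+C\sqrt n\log n$.
- **(T3)** *For $I\in\{S,S^c\}$ and all $s\ge0$,*
$$\big|\#\{j\in I:\mu_j\le s\}-n\varphi s\big|\le ns(\varepsilon_n+Cs)+C\sqrt n\log n.$$

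Call a sequence of vectors $c$ *spread* if $\|c_I\|\le o(1)\|c\|$ whenever $|I|=o(n)$. By (T1), the vectors $\hat x,u,w$ are spread, and their brackets divided by $m$ tend to the brackets of $\hat X,U,W$.

**Definition 4.** (perturbations) *For $e\in\mathbb R^m$, $c\in\mathbb R^n$ and $\lambda'\ge0$, put*
$$J(h)=D(h)+\langle c,h\rangle+Q_{\lambda'}(e-Ah),\qquad D(h)=\|\hat x+h\|_1-\langle u,\hat x+h\rangle.\tag{6}$$
*Let $e_\perp$ be the component of $e$ orthogonal to $z$, let $e_\parallel=\langle z,e\rangle/\|z\|$, and put*
$$T_e=\|e_\perp\|^2+\frac{\langle z,e\rangle^2}{[u,u]},\qquad T_c=\tau^2\Big([c,c]-\frac{[c,u]^2}{[u,u]}\Big),\qquad J_\times=\frac{\langle z,e\rangle[c,u]}{[u,u]}.$$
*Write $T=mF_\lambda(\delta)$. The perturbation is small at scale $\delta>0$ if $c$ is spread and*
$$\delta\to0,\quad \lambda+\delta\gg n^{-1/2}\log n,\quad \lambda'-\lambda=o(\lambda+\delta),\quad \|e\|^2+\|c\|^2=O(T).$$

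By (5), if $e=(\lambda-\lambda')z$, then $J(h)$ equals $L_{\lambda'}(\hat x+h)+\langle c,h\rangle$ up to a constant. The conditions on $\delta$ give
$$\delta^2\sqrt n\log n=o(T),\qquad m\delta^4=o(T),\qquad T=o(m\delta^2).\tag{7}$$
A probability is *overwhelming* if it is $1-O(e^{-c_0\log^2n})$ for some $c_0>0$.

## 3 Proofs

### 3.1 A Technical Theorem

One measurement changes the optimal value by $O(1)$, far below the $\sqrt n$ fluctuations in a direct Gaussian comparison. We therefore condition on the exact solution and apply the comparison only to the displacement. The conditioning uses the Kac–Rice formula, which was applied to empirical risks in [9, 10]. Using the LASSO solution together with its subgradient as coordinates is an idea of Zhou [11].

**Theorem 4.** *Fix typical states and a perturbation that is small at scale $\delta$, with $T_e+T_c\simeq T$. Put $J^*=J_\times+(T_e-T_c)/2\tau$. Conditionally on the state, $J$ attains its minimum with probability tending to one, and $\min J=J^*+o_p(T)$. Every random $h$ with $J(h)\le J^*+o_p(T)$ has the following properties.*

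- **(a)** $\|h\|\simeq\sqrt m\,\delta$.
- **(b)** *$\|Ph\|=o_p(\sqrt m\,\delta)$ for any deterministic orthogonal projectors $P$ with $\sum_{j\in S}P_{jj}=o(n)$.*
- **(c)** *If $\lambda=O(\delta)$, then $\hat x+h$ has at least $(\frac32\kappa-o_p(1))m\delta$ nonzero entries in $S^c$ and at most $(\frac32\kappa+o_p(1))m\delta$ zero entries in $S$.*

#### 3.1.1 Proof of Theorem 4

The lemmas used here are proved directly afterwards.

**Step 1: Gaussian comparison.** Let the columns of $Z$ be an orthonormal basis of $z^\perp$. Let $G$ be $(m-1)\times n$ with i.i.d. $\mathcal N(0,1/m)$ entries, and let $\mathbb Q$ be the law of
$$A=zu^T/\|z\|^2+ZG\Sigma^{1/2}.\tag{8}$$
By Lemma 1, it suffices to prove the claims with overwhelming probability under $\mathbb Q$. Under this law,
$$J(h)=R(h)+Q_{\lambda'}(Z^Te-G\Sigma^{1/2}h),\qquad R(h)=D(h)+\langle c,h\rangle+Q_{\lambda'}(e_\parallel-\langle d,h\rangle).$$
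Take independent standard Gaussian vectors $g\in\mathbb R^n$ and $g'\in\mathbb R^{m-1}$. Put $\bar g=\Sigma^{1/2}g$ and
$$\tilde J(h)=R(h)+\sup_{\beta>0}\Big\{\beta\big\|\sqrt m\,Z^Te-\|h\|_\Sigma\, g'\big\|-\beta\langle\bar g,h\rangle-\frac{\lambda'm\beta^2}2\Big\}.$$
For every $\sigma$-compact set $H$ and real $x$, the convex Gaussian min-max theorem [12, Theorem 3] gives
$$\mathbb Q(\inf_HJ<x)\le2\Pr(\inf_H\tilde J\le x),\qquad \mathbb Q(\inf J>x)\le2\Pr(\inf\tilde J\ge x).\tag{9}$$
That theorem is stated for compact sets, which must be convex for the second inequality. To obtain (9), restrict $h$ to compact subsets of $\{R<\infty\}$ and the dual variable in (1) to a ball. Enlarge first the ball and then the compact sets. Both limits are monotone, and the first commutes with the minimum by compactness.

It now suffices to prove the claims for $\tilde J$ on an overwhelming event. Indeed, let $H$ consist of the vectors that violate one of (a)–(c) with a fixed error $\varepsilon$. The claims for $\tilde J$ give $\inf_H\tilde J\ge J^*+c_\varepsilon T$ with $c_\varepsilon>0$, and (9) transfers this gap and the minimum value to $J$.

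**Step 2: Reduction to two variables.** Put $\rho(h)^2=(\|h\|_\Sigma^2+\|e_\perp\|^2)/m$. For $\rho,s>0$ define
$$\Lambda_\pm(h,\rho,s)=R(h)+\frac s\tau\Big[\frac{m\rho}2+\frac{m\rho(h)^2}{2\rho}-\langle\bar g,h\rangle\Big]-\frac{\lambda'ms^2}{2\tau^2}\pm\rho s\sqrt n\log n.$$
With overwhelming probability, the norm in $\tilde J$ equals $m\rho(h)$ for all $h$, up to a relative error of $\frac\tau2n^{-1/2}\log n$. Setting $s=\tau\beta$ and using the AM–GM inequality gives
$$\sup_s\Lambda_-(h,\rho(h),s)\le\tilde J(h)\le\sup_s\Lambda_+(h,\delta,s).\tag{10}$$
If $\rho(h)=0$, read $\Lambda_-$ as its limit when $\rho\downarrow0$.

The functions $\Psi_\pm=\min_h\Lambda_\pm$ are convex in $\rho$ and concave in $s$. By Lemma 3, for $(\rho,s)/\delta$ in compact subsets of $(0,\infty)^2$, they equal $\psi+o(T)$, where
$$\psi(\rho,s)=J_\times+\frac1{2\tau}\Big[ms(\rho-s)\Big(\frac\lambda\tau+\kappa\rho\Big)+\frac s\rho T_e-\frac\rho sT_c\Big].\tag{11}$$

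**Step 3: The saddle point.** Direct calculation gives
$$\psi(\rho,\rho)=J^*,\qquad 2\tau\rho\,\partial_s\psi(\rho,\rho)=T_e+T_c-mF_\lambda(\rho),\qquad \partial_s^2\psi(\delta,s)\le-\frac T{\tau\delta^2}.$$
Hence $\psi(\delta,s)\le J^*-T(s/\delta-1)^2/2\tau+o(T)$ for $s\asymp\delta$. By concavity, $\sup_s\Psi_+(\delta,s)=J^*+o(T)$. The function $\Lambda_+$ is concave in $s$ and is closed, convex and coercive in $h$. The minimax theorem and (10) therefore give $\inf\tilde J\le J^*+o(T)$.

Fix $\varepsilon\in(0,1)$. At $\rho=(1\pm\varepsilon)\delta$ we have $|mF_\lambda(\rho)-T|\ge\varepsilon T$, while $\partial_s^2\psi=O(T/\delta^2)$ for $s\asymp\delta$. So there are $s_\pm\asymp\delta$ and $c_\varepsilon>0$ with
$$\psi((1\pm\varepsilon)\delta,s_\pm)\ge J^*+2c_\varepsilon T.$$
Since $\Psi_-(\delta,s_\pm)\le J^*+o(T)$, convexity in $\rho$ and (10) show that $\tilde J(h)\ge J^*+c_\varepsilon T$ whenever $|\rho(h)/\delta-1|\ge\varepsilon$.

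For all other $h$, apply (16) of Lemma 3 with $s=\rho=\rho(h)$. It follows that $\inf\tilde J=J^*+o(T)$, and that $\tilde J(h)\le J^*+o(T)$ implies
$$\rho(h)\simeq\delta,\qquad\|h-h^1\|^2=o(T),\tag{12}$$
where $h^1$ is the vector of Lemma 3 with $\theta=\tau$.

**Step 4: Properties of near-minimizers.** By (7), (12) and Lemma 3, $\|h-\delta g_S\|=o(\sqrt m\,\delta)$. Gaussian concentration of $\|g_S\|$ and $\|Pg_S\|$ gives (a) and (b).

For (c), we have $T\asymp m\delta^3$. By (12) and Lemma 3, the vector $\hat x+h-\eta(v+\rho g;\tau)$ has squared norm $o(m\delta^3)$ on any $o(n)$ coordinates. Thus only $o(m\delta)$ of its entries have absolute value at least $\varepsilon\delta$.

Put $g_j^*=\operatorname{sign}(v_j)g_j$, taking $\operatorname{sign}(0)=1$. We have $|\eta(v_j+\rho g_j;\tau)|\ge\varepsilon\delta$ in each of these cases:

- $j\notin S$ and $\mu_j\le(1-\varepsilon)\delta g_j^*-\varepsilon\delta$;
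- $j\in S$ and $\mu_j>(1+\varepsilon)\delta(-g_j^*)_++\varepsilon\delta$.

By (T3) and Hoeffding's inequality, the first case holds for $n\varphi\delta(\mathbb E\Gamma_++O(\varepsilon)+o(1))$ indices with overwhelming probability. The same estimate counts the indices of $S$ for which the second case fails. Since $n\varphi\,\mathbb E\Gamma_+\simeq\frac32\kappa m$, letting $\varepsilon\downarrow0$ proves (c). ∎

**Lemma 1.**

1. *Given the state, $A$ has density proportional to $\det(A_S^TA_S)$ with respect to $\mathbb Q$. Every event $E$ has conditional probability at most $\sqrt{3m^2\,\mathbb Q(E)}$.*
2. *Let $p_1,b_1\in[1/n,n]$, $\tau_1=p_1/b_1$, $\bar\ell=m\lambda/\tau_1$ and $\ell=m-k$. Given $x_0$, on the event $p/p_1,\,b/b_1\in[1,1+n^{-3}]$, the density of $v'=\hat x+\tau_1u$ is at most $n^Ce^{-\bar\ell}\bar\ell^{\,\ell}/\ell!$ times the density of $\mathcal N(x_0,p_1^2I)$.*

*Proof.* Fix $x_0$, $S$ and the signs $u_S$. By (5), a state with these data is a zero of the Gaussian field
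$$(z,\hat x_S,u_{S^c})\longmapsto(A^Tz-u,\ Aw-\nu+\lambda z).$$
Its domain is the open set where $z\ne0$, $\hat x_S$ has signs $u_S$, and $\|u_{S^c}\|_\infty<1$. Its Jacobian has absolute determinant $\lambda^\ell\det(A_S^TA_S)$, with $0^0=1$. Splitting the second component along $z$ and $z^\perp$, its density at zero is
$$\frac{e^{-\|u\|^2/2b^2}}{(2\pi b^2)^{n/2}}\cdot\frac{e^{-mq^2/2\sigma^2}}{\sigma(2\pi)^{m/2}p^{m-1}},\qquad q=\lambda b+\frac{\langle u,w\rangle}{mb}.\tag{13}$$
Gaussian conditioning on a zero at a fixed point gives the law (8).

The weighted Kac–Rice formula [13, Theorems 6.2 and 6.4] says that the expected sum of a weight over the zeros is the integral of (13) times the conditional mean of the weight times the absolute Jacobian determinant. It applies because the field is smooth and nondegenerate and the determinant is almost surely nonzero. Since the state is unique, this proves the first assertion. It also shows that the state has density (13) times $\lambda^\ell\,\mathbb E_{\mathbb Q}\det(A_S^TA_S)$.

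For $k\ge1$, factor out $\Sigma_{SS}^{1/2}$, rotate $\Sigma_{SS}^{-1/2}d_S$ to the last axis, and apply Gram–Schmidt to the columns. Under $\mathbb Q$ this gives
$$\det(A_S^TA_S)\overset{\rm law}=\frac{\det\Sigma_{SS}}{m^k}\big(m[d,d]+\chi^2_{\ell}\big)\prod_{i=1}^{k-1}\chi^2_{m-i},\tag{14}$$
with independent chi-squared variables. The ratio of the second moment to the squared mean is at most $3\prod_{j<m}(1+2/j)\le3m^2$. For $k=0$ the determinant is $1$. The Cauchy–Schwarz inequality finishes part 1.

For part 2, note that $[d,d]\det\Sigma_{SS}\le\|d_S\|^2$. So (14) gives
$$\lambda^\ell\,\mathbb E_{\mathbb Q}\det(A_S^TA_S)\le n^Ce^{-m}(m\lambda)^\ell/\ell!.$$
Integrating over the direction of $z$ contributes at most $n^C(2\pi e)^{m/2}b^{m-1}db$. Changing variables to $v'$ contributes $\tau_1^{-(n-m+\ell)}$. The density of $(b,v')$ is therefore at most
$$n^C(2\pi b^2\tau_1^2)^{-n/2}\Big(\frac{\tau_1b}p\Big)^m\frac{\bar\ell^{\,\ell}}{\ell!}\exp\Big(-\frac{\|u\|^2}{2b^2}-\frac m2-\frac{mq^2}{2\sigma^2}\Big).$$
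Since $q^2/2\sigma^2\ge q/p-\sigma^2/2p^2$, the exponent is at most
$$-\tfrac12\|w/p+u/b\|^2-m\lambda b/p.$$
Replacing $(p,b)$ by $(p_1,b_1)$ costs a bounded factor, and $w/p_1+u/b_1=(v'-x_0)/p_1$. Integrating over $b$ proves part 2. ∎

**Lemma 2.** *The system (3) has a unique solution. Every subsequence has a further subsequence along which the states are almost surely typical. This also holds if the noise level only converges to $\sigma$.*

*Proof.* With probability tending to one, the $m$ singular values of $A$ and the number $\|y\|/\sqrt n$ lie between positive constants. Then $b\le C$, since $\|u\|_\infty\le1$. The support is not empty, since otherwise $y=\lambda z$, and so $b\ge c_0/\sqrt n$. Comparison with the least-norm interpolator gives $\|\hat x\|_1\le Cn$, and so $\sigma\le p\le C\sqrt n$.

Cover this range by polynomially many cells as in Lemma 1, part 2. By that lemma and a union bound, an event that is uniformly overwhelming in the i.i.d. models $v'_j=x_{0j}+p_1\Gamma_j$ holds, with probability tending to one, in the cell that contains $(p,b)$.

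In that cell, the Poisson factor gives $|\ell-\bar\ell|\le\sqrt n\log n$, since $\bar\ell=o(n)$. Thus $k\simeq m$, and $\|u\|^2\ge k$ improves the lower bound to $b\ge c_0$. By the Dvoretzky–Kiefer–Wolfowitz inequality, the empirical distribution function of the $|v'_j|$ is within $n^{-1/2}\log n$ of that of $|X+p_1\Gamma|$. Moreover $|w_j|/p_1\le|\Gamma_j|+1/b_1$. By Bernstein's inequality, the averages of $(w_j/p_1)^2$, of $\Gamma_j^2$, and of any fixed bounded function of $(x_{0j},\Gamma_j)$ are within $o(1)$ of their means.

Consequently, $(1/p,b)$ stays in a compact subset of $[0,\infty)\times(0,\infty)$ and satisfies, up to $o_p(1)$,
$$\Pr\Big(\Big|\frac Xp+\Gamma\Big|>\frac1b\Big)=\gamma,\qquad \mathbb E\Big(\eta\Big(\frac Xp+\Gamma;\frac1b\Big)-\frac Xp\Big)^2=\gamma\Big(1-\frac{\sigma^2}{p^2}\Big).\tag{15}$$
By continuity, (15) has an exact solution. No solution has $1/p=0$, because
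$$\mathbb E\,\eta(\Gamma;1/b)^2<\mathbb E\,\Gamma\eta(\Gamma;1/b)=\Pr(|\Gamma|>1/b).$$
The remaining solutions are those of (3). They are saddle points of (2), whose objective is strictly convex in $p$ and concave in $b$. They therefore share one value of $p$, which determines $\tau$ by (3).

This proves uniqueness and $(p,b)\to(\hat p,\hat p/\tau)$ in probability. The estimates above now give (T1)–(T3) in probability. For (T3), use that the densities of $|X+p_1\Gamma|$ are uniformly Lipschitz on $[0,\infty)$. Finally, pass to a subsequence. ∎

**Lemma 3.** *Fix typical states and a perturbation that is small at scale $\delta$. With overwhelming probability, the following holds uniformly for $(\rho,s)/\delta$ in any fixed compact subset of $(0,\infty)^2$. We have $\Psi_\pm=\psi+o(T)$ and, for all $h$,*
$$\Lambda_-(h,\rho,s)\ge\psi(\rho,s)+c_0\|h-h^1\|^2-o(T).\tag{16}$$
*Here $\hat x+h^1=\eta(\hat x+\theta u+\rho g+\chi;\theta)$ with $\theta=\tau\rho/s$, for a vector $\chi$ with $\|\chi_I\|^2=o(T)$ whenever $|I|=o(n)$. Moreover, $\|h^1-\rho g_S\|^2=O(T)$.*

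*Proof.* The part of $\Lambda_\pm$ that depends on $h$ is $D+B$, where
$$B(h)=Q_{\lambda'}(e_\parallel-\langle d,h\rangle)+\frac{\|h\|_\Sigma^2-2\langle f,h\rangle}{2\theta},\qquad f=\rho\bar g-\theta c.$$

**Step 1: Fixed support.** Among vectors supported on $S$, the function $B$ is minimized at
$$h^0=\Sigma_{SS}^{-1}(f+\theta\alpha d)_S,\qquad \alpha=\frac{e_\parallel-[f,d]}{\lambda'+\theta[d,d]},$$
with value
$$B(h^0)=-\frac{[f,f]}{2\theta}+\frac{(e_\parallel-[f,d])^2}{2(\lambda'+\theta[d,d])}.$$
With overwhelming probability, $|[\bar g,\bar g]-k|\le\sqrt n\log n$ and $|[\bar g,x]|\le\|x\|\log n$ for $x\in\{c,u,w\}$. Since $[d,d]\asymp1$ and $\lambda'\to0$, (7) gives
$$B(h^0)+\frac{\|e_\perp\|^2}{2\theta}=J_\times+\frac1{2\tau}\Big[-k\rho s+\frac s\rho T_e-\frac\rho sT_c\Big]+o(T).\tag{17}$$
Define
$$\omega=f+\theta\alpha d+\frac{\langle w,h^0\rangle}{mp^2}w,\qquad\chi=\omega-\rho g.$$
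Then $\omega_S=h^0$. The difference $\bar g-g$ is a multiple of $w$, of norm at most $\log n$ with overwhelming probability. Also $\alpha=O(\sqrt T)$ and $\langle w,h^0\rangle=O(\sqrt{mT})$. Hence $\chi$ is a sum of multiples of the spread vectors $c,u,w$, each of squared norm $O(T)$. This proves the claim about $\chi$.

**Step 2: Changes of the support.** Expanding $B$ at $h^0$ gives the identity
$$D(h)+B(h)=B(h^0)+N(h)-\frac{\langle w,h-h^0\rangle^2}{2\theta mp^2}+Q_{\lambda'}(\langle d,h-h^0\rangle),\tag{18}$$
where $N(h)=D(h)+(\|h-\omega\|^2-\|\omega_{S^c}\|^2)/2\theta$. This separable function is minimized at $h^1$. Put
$$\pi_j=(-u_j\omega_j-\mu_j)_+\quad(j\in S),\qquad\pi_j=(|\theta u_j+\omega_j|-\theta)_+\quad(j\notin S).$$
Scalar minimization gives $|h^1_j-h^0_j|\le\pi_j$ and
$$2\theta N(h^1)=\sum_{j\in S}\big(\pi_j^2-(\pi_j-2\theta)_+^2\big)-\sum_{j\notin S}\pi_j^2.\tag{19}$$
Both $\pi_j$ and the square root of each summand are $1$-Lipschitz functions of $\omega_j$. They vanish when $|\omega_j|\le\mu_j\min(1,\theta/\tau)$. Since $\|\omega\|^2+\|\rho g\|^2=o(n)$, (T3) shows that they vanish at both $\omega_j$ and $\rho g_j$ outside a set $I$ of size $o(n)$. Replacing $\omega$ by $\rho g$ thus changes the square root of each sum by at most $\|\chi_I\|=o(\sqrt T)$.

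After this replacement, the two sums are $\Xi_1(\rho)$ and $(\rho/s)^2\Xi_2(s)$, up to $O(\delta^4\|g\|_4^4)=o(T)$, where
$$\Xi_1(x)=\sum_{j\in S}(-xg_j^*-\mu_j)_+^2,\qquad\Xi_2(x)=\sum_{j\notin S}(xg_j^*-\mu_j)_+^2.$$
For $x\asymp\delta$, (T3) and (7) give
$$\mathbb E\,\Xi_i(x)=\mathbb E\int_0^{x\Gamma_+}2(x\Gamma-a)\,n\varphi a\,da+o(T)=m\kappa x^3+o(T),$$
because $\mathbb E\Gamma_+^3=\sqrt{2/\pi}$. The function $\sqrt{\Xi_i(x)}$ is $x$-Lipschitz in $g$ and increasing in $x$. Gaussian concentration on a grid of mesh $\delta/n$ therefore gives $\Xi_i(x)=m\kappa x^3+o(T)$ uniformly. We conclude that
$$N(h^1)=\frac{m\kappa}{2\tau}\rho s(\rho-s)+o(T),\qquad\|h^1-h^0\|^2=O(T).\tag{20}$$
In particular, $\|h^1-\rho g_S\|^2=O(T)$.

**Step 3: The two coupling terms in (18).** The vector $h^1-h^0$ is supported on $I$, so its inner products with $u$ and $w$ are $o(\sqrt{mT})$. Also $N(h)\ge N(h^1)+\|h-h^1\|^2/2\theta$, and $\|w\|^2/(mp^2)=1-\sigma^2/p^2$ stays away from $1$. Hence
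$$D(h)+B(h)\ge B(h^0)+N(h^1)+c_0\|h-h^1\|^2-o(T).$$

For a matching upper bound, let $I_0=\{j\in S:\mu_j\ge2\varepsilon,\ |\omega_j|\le\varepsilon\}$. For a small fixed $\varepsilon$, we have $|I_0|\ge m/2$. Take $h=h^1+xu_{I_0}$, where
$$x=-\langle u,h^1-h^0\rangle/|I_0|=o(\sqrt{T/m}).$$
The last term of (18) vanishes, and $N(h)=N(h^1)+x^2|I_0|/2\theta$. Thus $\min(D+B)=B(h^0)+N(h^1)+o(T)$.

Finally, add (17), (20) and the remaining terms of $\Lambda_\pm$. By (T2), (7) and $\lambda'-\lambda=o(\lambda+\delta)$, the total is $\psi+o(T)$. ∎

By Lemma 2 and the subsequence criterion for convergence in probability, we may fix typical states in the remaining proofs and argue conditionally. We write $J_0(h)=L_\lambda(\hat x+h)-L_\lambda(\hat x)$ for the unperturbed version of (6).

### 3.2 Proof of Theorem 1

#### 3.2.1 Part 1

Condition also on the new measurement, which does not change the conditional law of $A$. Given the state, $r\sim\mathcal N(0,p^2)$. After discarding an event of arbitrarily small probability, we may assume $|r|\asymp1$. Along a further subsequence, $a$ is spread and
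$$\|a\|=O(1),\qquad[a,a]\to1,\qquad[a,u]^2/[u,u]\to0.\tag{21}$$

Let $J_\alpha(h)=J_0(h)-\alpha\langle a,h\rangle$ and $\Phi(\alpha)=\inf J_\alpha$. For fixed $\alpha\ne0$ we have $T_c\to\tau^2\alpha^2$. The corresponding scale satisfies $\lambda+\delta\gtrsim n^{-1/3}$, so Theorem 4 gives $\Phi(\alpha)\to-\tau\alpha^2/2$ in probability. By concavity, the convergence is locally uniform.

Let $h^+=\hat x^+-\hat x$, and let $\alpha^+$ be the dual coordinate of the new row. The pair $(h^+,\alpha^+)$ is a saddle point of
$$J_\alpha(h)+\alpha r-\lambda\alpha^2/2.$$
So $\alpha^+$ maximizes the concave function $\Phi(\alpha)+\alpha r-\lambda\alpha^2/2$, and $\alpha^+=r/\tau+o_p(1)$. Since $\langle a,h^+\rangle=r-\lambda\alpha^+$,
$$J_{r/\tau}(h^+)=\Phi(\alpha^+)+(\alpha^+-r/\tau)\langle a,h^+\rangle=\Phi(r/\tau)+o_p(1).$$
Theorem 4(a) now gives $\Delta\simeq\sqrt m\,\delta$, where $mF_\lambda(\delta)=r^2$. This is part 1.

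#### 3.2.2 Part 2

Here $\delta\asymp n^{-1/3}$. Theorem 4(c) bounds the number of entering indices from below, and the number of leaving indices from above, by $(\frac32\kappa+o_p(1))m\delta$.

Multiply all $m+1$ measurements by $\sqrt{m/(m+1)}$, and $\lambda$ by $m/(m+1)$. Lemma 2 then applies to the enlarged problem. By (T2) for both problems, their support sizes differ by $o_p(m\delta)$. The two counts therefore differ by $o_p(m\delta)$, and both bounds are asymptotic equalities. ∎

### 3.3 Proof of Theorem 3

For the lower bound, convexity lets us restrict to the sphere $\|h\|=\sqrt m\,\delta$, on which $\rho=\rho(h)\asymp\delta$. Take $e=0$, $c=0$ and $\lambda'=\lambda$, and use (10) and (16) with $s=\rho/2$:
$$\tilde J(h)\ge\frac{mF_\lambda(\rho)}{8\tau}+c_0\|h-h^1\|^2-o(T).$$
If $\tilde J(h)\le T/\tau$, then $\|h-\rho g_S\|^2=O(T)=o(m\delta^2)$, which forces $\rho\simeq\delta$. Hence $\tilde J\ge T/8\tau-o(T)$ on the whole sphere. Inequality (9) and Lemma 1 transfer this bound to $J_0$.

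For the upper bound, take a spread vector $a$ satisfying (21) and put $c=-\alpha\sqrt T\,a/\tau$. Then $T_c\simeq\alpha^2T$. For each fixed $\alpha>0$, Theorem 4 gives
$$\min J=-\alpha^2T/2\tau+o_p(T).$$
Fix $\alpha>1$, and let $h$ be a minimizer. By Theorem 4(a), $\|h\|>\sqrt m\,\delta$ with probability tending to one. The minimum is concave in $\alpha$ with supergradient $\langle c,h\rangle/\alpha$, so $\langle c,h\rangle\simeq-\alpha^2T/\tau$. Therefore $J_0(h)\simeq\alpha^2T/2\tau$. Let $\alpha\downarrow1$. ∎

### 3.4 Proof of Theorem 2

#### 3.4.1 Part 1

Define $\delta$ by $F_\lambda(\delta)=K_it^2$, with $i=1$ for the first claim and $i=2$ for the second. Then $\lambda+\delta\gtrsim\lambda+t^{2/3}\gg t$, so both perturbations below are small at scale $\delta$.

For the first claim, take $e=-tz$, $c=0$ and $\lambda'=\lambda+t$. The minimizer of $J$ is $\hat x^{\lambda+t}-\hat x^\lambda$, and
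$$T_e=t^2\|z\|^4/[u,u]\simeq mK_1t^2.$$
Theorem 4(a) gives the claim.

For the second claim, take $e=0$, $c=t\hat x$ and $\lambda'=\lambda$, so that $T_c\simeq mK_2t^2$. The vector $\tilde x-\hat x$ minimizes $J(h)+\frac t2\|h\|^2$. Comparison with a minimizer of $J$ gives
$$J(\tilde x-\hat x)\le\min J+O_p(tm\delta^2)=J^*+o_p(T).$$
Theorem 4(a) applies again.

#### 3.4.2 Part 2

Use the state at $\lambda=0$. Put $\delta=(K_1t^2/\kappa)^{1/3}$ and $h_i=\hat x^{s_it}-\hat x^0$. The vector $h_i$ minimizes
$$J_A^i(h)=D(h)+Q_{s_it}(-s_itz-Ah).$$
Since $t=o(\delta)$, part 1 gives $\operatorname{dist}(\hat x^{st},\hat x^{s't})\simeq|s-s'|^{2/3}\delta$ for fixed distinct $s,s'\ge0$. Hence
$$\langle h_i,h_l\rangle/(m\delta^2)\to M_{il}\quad\text{in probability}.\tag{22}$$
It remains to show that the coordinates are jointly Gaussian in the limit.

**Step 1: A symmetry.** Let
$$I_1=\{j\in S:\mu_j\ge\delta^{1/8},\ |w_j|\le\delta^{-1/8}\}.$$
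Let $\mathcal V$ be the space of vectors supported on $I_1$ and orthogonal to $u$ and $w$. By (T1) and (T3), $\dim\mathcal V=m-o(m)$. By Theorem 4(b), each $h_i$ is within $o_p(\sqrt m\,\delta)$ of $\mathcal V$.

Let $O$ be an independent Haar orthogonal map of $\mathcal V$, extended by the identity, and put $A'=AO^T$. This operation preserves both $\mathbb Q$ and $\det(A_S^TA_S)$, and it leaves $\nu=Aw$ unchanged. By Lemma 1, the instance $(A',\nu,x_0)$ has the same law and the same state as the original one. Denote its displacements by $h_i'$.

**Step 2: The displacements rotate with the matrix.** The vectors $Oh_i$ and $h_i$ agree outside $I_1$. The coordinate terms of $D$ are nonnegative, and for $j\in I_1$ the term with argument $x$ is at most $2(|x|-\delta^{1/8})_+\le2\delta^{-3/8}x^4$. Thus
$$J^i_{A'}(Oh_i)\le J^i_A(h_i)+2\delta^{-3/8}\|(Oh_i)_{I_1}\|_4^4.\tag{23}$$

The component of $(Oh_i)_{I_1}$ in $\mathcal V$ is uniform on a sphere of radius $O_p(\sqrt m\,\delta)$. The fourth power of its $\ell_4$ norm is therefore $O_p(m\delta^4)$. The other component is a combination of $u_{I_1}$ and $w_{I_1}$. Its coefficients are $O_p(\delta)$, because $W=\hat p\Gamma-\tau U$ is not proportional to $U$ on $\{|V|>\tau\}$. It contributes $O_p(m\delta^{15/4})$.

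The last term in (23) is thus $o_p(m\delta^3)$. By Theorem 4, the minima of $J_A^i$ and $J_{A'}^i$ also differ by $o_p(m\delta^3)$. Apply the lower bound of Theorem 3 to $A'$, with parameter $s_it$ and radius $\varepsilon\delta$ for arbitrary fixed $\varepsilon>0$. This gives
$$\|h_i'-Oh_i\|=o_p(\sqrt m\,\delta).$$

**Step 3: The Gaussian limit.** Let $\Pi$ be the projector onto $\mathcal V$, and let $\hat M$ be the Gram matrix of the vectors $\Pi h_i/\delta$. By (22), $\hat M/m\to M$ in probability. Given $A$, the matrix with columns $O\Pi h_i/\delta$ has the law of
$$\Pi G'(G'^T\Pi G')^{-1/2}\hat M^{1/2},$$
where $G'$ is an $n\times q$ standard Gaussian matrix. Since $\mathcal V$ has codimension $o(m)$ in $\mathbb R^S$, the rows of this matrix indexed by $S$ differ from those of $G'M^{1/2}$ by $o_p(\sqrt m)$ in Frobenius norm. The latter rows are i.i.d. $\mathcal N(0,M)$.

The law of large numbers and Steps 1–2 prove the claim for $A'$. Since the two instances have the same law, it holds for $A$. ∎
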